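\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\varepsilon_\beta}

\title{How Many Label Flips Break Label Propagation?\\ Condensation of Influence in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Si, Zhu, Li and Hsieh found that two flipped labels can reduce label propagation on MNIST to random guessing. We determine how many flips are needed on two well-separated Gaussian clusters in high dimension, each with $n$ unlabeled and $m$ labeled points, for the kernel $e^{-\gamma\|x-y\|^2}$. The clean error in this model is zero. For $m$ below $n^{1/3}$ there is a sharp transition at $\gamma^2d=\log m$. Wider kernels withstand $me^{-\gamma^2d}n^{o(1)}$ flips. For narrower kernels the influences of the labels converge to a Poisson--Dirichlet law, a bounded number of flips gives $50\%$ error, and we compute the probability that one flip is enough. For more labels, up to $n^{8/9}$, we find the exact exponent of the number of flips in the narrow-kernel limit. It stays zero until $m=n^{11-6\sqrt3}\approx n^{0.608}$. Sorting the labels by influence attains all these bounds, whereas sorting by degree loses a polynomial factor when labels are plentiful.
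\end{abstract}

\section{Introduction}
Label propagation~\cite{zhu} is the basic method of graph-based semi-supervised learning (G-SSL). It joins the data by Gaussian kernel weights and extends the known labels harmonically. Liu et al.~\cite{liu} designed poisoning attacks against it and found it very fragile. On a binary MNIST task, two flips among 50 labels gave about $50\%$ error, and five were enough among 1000 labels. Flipping the labels of largest degree did far less harm.

They asked whether G-SSL is sensitive to small changes in the labels and how its robustness should be measured. Their algorithms search for a good attack on a given data set. They do not show why such cheap attacks exist, whether the cause is a peculiarity of the data, or how many labels would remove the problem.

We answer these questions in a model that is as favorable to the learner as possible: two Gaussian clusters so far apart that thresholding distances recovers them. A majority vote inside each cluster survives until half of its labels are flipped. Label propagation is also perfect on clean labels, but it gives nearly all the voting power to very few of them. Our results are the following.
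\begin{itemize}[noitemsep,leftmargin=*]
\item For few labels we locate the bandwidth at which influence condenses. Past it we find the limit law of the optimal number of flips, however narrow the kernel. For wide kernels we find the exact exponent at every label rate (Theorem~\ref{th:few}).
\item For many labels and narrow kernels we prove matching upper and lower bounds on the exponent. The lower bounds hold against every attacker (Theorem~\ref{th:many}).
\item We show that one linear solve and a sort attain these bounds, and that the degree baseline of~\cite{liu} can be polynomially worse (Theorem~\ref{th:degree}).
\end{itemize}

\section{Related Work}
After~\cite{liu}, Franci et al.~\cite{franci} proposed ranking labels by a one-step influence score and evaluated it empirically. Certificates against label flipping~\cite{rosenfeld,saban} are computed for a given instance and concern other learners. Thorpe and Wang~\cite{thorpe} certify Laplace learning in fixed dimension against perturbed features, with clean labels. We know of no earlier determination of the optimal number of flips for label propagation on high-dimensional random data.

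In fixed dimension, label propagation with very few labels degenerates to a nearly constant function~\cite{nadler,cst}. The explanation that the random walk mixes before it finds a label, and so returns a degree-weighted vote, appears in~\cite{poisson}; see also~\cite{luxburg}. We use this idea, although with many labels the degrees turn out to be the wrong weights. Mai and Couillet~\cite{mai} analyze high dimension for $\gamma$ of order $1/d$, where the kernel can be expanded around a constant. Our phenomena begin at $\gamma$ of order $\sqrt{\log n/d}$, where the weights differ by powers of $n$.

That points near the mean become hubs is due to Radovanovi\'c et al.~\cite{hubs}. Condensation of a single kernel sum, as in Derrida's random energy model~\cite{derrida}, has been studied for density estimation~\cite{biroli} and kernel smoothing~\cite{zv}. Here the object is the harmonic measure of the whole kernel graph. The closest probabilistic result concerns invasion percolation on a complete graph with independent weights, where one source captures almost everything exactly when there are $o(n^{1/3})$ sources~\cite{lmp,ab}. That model has no hubs, and its threshold has a different origin from ours.

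Besides standard facts about reversible chains~\cite{lp}, our proofs use two published results: an eigenvalue bound for spherical random geometric graphs~\cite{lmsy}, and Talagrand's identities for the Poisson--Dirichlet law~\cite{talagrand,panchenko}.

\section{The Poisoning Budget of G-SSL}
\subsection{Problem setting}
The two classes are $\mathcal N(\pm\mu,I_d)$. Each contributes $n$ unlabeled and $m=\lfloor n^\rho\rfloor$ labeled independent points, where $\rho\in(0,1)$ is fixed. Put $\ell=\log n$. We let $n\to\infty$ and assume
\[
d/\ell\to\infty,\qquad \|\mu\|^2/\sqrt{d\ell}\to\infty .
\]
The weights are $S_{xy}=\exp(-\gamma\|x-y\|^2)$, and we measure the bandwidth by
\[
\beta=2\gamma\sqrt{d/\ell},\qquad\text{so that}\qquad n^{\beta^2/4}=e^{\gamma^2d}.
\]
Large $\beta$ means a narrow kernel. It is a fixed positive constant unless we say otherwise.

The learner predicts the signs of $\mathbf K\mathbf y_l$, where $\mathbf K=(\mathbf D_{uu}-\mathbf S_{uu})^{-1}\mathbf S_{ul}$ and $\mathbf D$ is the degree matrix. Fix any error level in $(0,\frac12)$. The \emph{budget} $B$ is the least number of labels whose flipping brings the error on the unlabeled points to at least that level. The attacker sees everything and has unlimited computing power. All our attacks reach error $\frac12-o(1)$. We write w.h.p.\ for ``with probability tending to one''.

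\subsection{Toy example}
Consider one class, centered at the origin, and drop the inner product from the kernel. Then $S_{xy}=s_xs_y$ with $s_x=e^{-\gamma\|x\|^2}$, and every point receives the prediction $\sum_is_iy_i/\sum_is_i$. The numbers $\log s_i$ are nearly Gaussian with variance $2\gamma^2d$. Once $\gamma^2d>\log m$, a few of them dominate the vote.

In the real kernel the inner products fluctuate as much as the norms do. They create strong edges that lead to dead ends, and a label matters only if its edges lead on to the rest of the graph. The toy example gives the right answer for few labels and the wrong one for many.

\subsection{From flips to harmonic measure}
Let $V=L\cup U$ be the labeled and unlabeled points of one class. For $A\subseteq L$, let $h_A(x)$ be the probability that the random walk on $V$ with conductances $S$, started at $x$, first meets $L$ in $A$. The \emph{influence} of $A$ is
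\[
\nu(A)=\frac1n\sum_{x\in U}h_A(x).
\]
\begin{lemma}[Reduction]\label{le:reduce}
W.h.p., uniformly over attacks and over $x\in U$, the score of $x$ times its true label is $1-2h_A(x)+o(1)$, where $A$ is the set flipped in the class of $x$. This also holds if $\beta\to\infty$.
\end{lemma}
So the clean error is zero. By Markov's inequality, flipping a set of influence $o(1)$ causes error $o(1)$, and flipping a set of influence $1-o(1)$ destroys its class. We bound influences by cuts. Let $\cE(f)=\sum_{\{x,y\}}S_{xy}(f(x)-f(y))^2$ and $S(\partial C)=\cE(1_C)$. For a probability measure $\sigma$ on $V$, put
\[
R_\sigma=\sup\{\sigma(f)^2/\cE(f):\ f\ne0,\ f=0\text{ on }L\}.
\]
\begin{lemma}[Cut bound]\label{le:cut}
If $A\subseteq L$ and $A\subseteq C\subseteq V$, then $\sigma(h_A)\le\sigma(C)+\sqrt{R_\sigma S(\partial C)}$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:prelim}.

\subsection{Few labels, or a wide kernel}
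For $0<\alpha<1$, the Poisson--Dirichlet law $\mathrm{PD}(\alpha)$ is the law of the points of a Poisson process with intensity $s^{-1-\alpha}ds$, sorted decreasingly and divided by their sum. Let $\mathrm{PD}(0)$ be the point mass at $(1,0,\dots)$. Let $N_\alpha$ be the least number of $\mathrm{PD}(\alpha)$ weights whose sum exceeds $\frac12$.

\begin{theorem}[Condensation]\label{th:few}\
\begin{enumerate}[label=(\alph*),noitemsep,leftmargin=*]
\item If $\beta^2/4<\min(\rho,\frac13)$, then w.h.p.\ $B=n^{\rho-\beta^2/4+o(1)}$.
\item Suppose $\rho<\min(\beta^2/4,\frac13)$, and put $\alpha=2\sqrt\rho/\beta$. We allow $\beta\to\infty$ at any speed, with $\alpha=0$. Then the sorted influences of the labels of a class converge in law to $\mathrm{PD}(\alpha)$, and $B$ converges in law to the minimum of two independent copies of $N_\alpha$. In particular,
\[
\mathbb P(B=1)\longrightarrow 1-\Big(1-\frac{\sin\pi\alpha}{\pi\alpha}\Big)^2,
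\]
which is read as $1$ for $\alpha=0$.
\end{enumerate}
\end{theorem}
For example, if $\gamma$ is any fixed constant and $\rho<\frac13$, then w.h.p.\ a single flip raises the error from $0$ to $\frac12-o(1)$. The proof is in Appendix~\ref{app:few}.

\subsection{Many labels and a narrow kernel}
Define the continuous function
\[
\kappa(\rho)=\begin{cases}
0,&0<\rho\le 11-6\sqrt3\approx0.608,\\
\rho-(11-6\sqrt3),&11-6\sqrt3\le\rho\le6-3\sqrt3\approx0.804,\\
1-3(\sqrt2-\sqrt\rho)^2,&6-3\sqrt3\le\rho<8/9.
\end{cases}
\]
\begin{theorem}[Exact exponent]\label{th:many}
Let $0<\rho<\frac89$ and $\eps>0$. For every sufficiently large fixed $\beta$, w.h.p.
\[
n^{\kappa(\rho)-\eps}\le B\le n^{\kappa(\rho)+\eps}.
\]
\end{theorem}
Thus $n^{0.6}$ labels buy almost no robustness. In the middle range the budget is about $m/n^{0.608}$, so additional unlabeled data helps the attacker.

The upper bounds in both theorems come from sets of large influence. They are therefore attained by flipping the labels of one class in decreasing order of the column sums of $\mathbf K$. Ranking by degree does not attain them.

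\begin{theorem}[Degree baseline]\label{th:degree}
Let $\frac59<\rho<\frac89$ and $\eps>0$. For every sufficiently large fixed $\beta$, w.h.p.\ flipping the $k$ labels of largest degree causes error $o(1)$ for all $k\le n^{\rho-1/2-\eps}$.
\end{theorem}
Throughout this range $\rho-\frac12\ge\kappa(\rho)+\frac1{18}$.

Here is the picture behind the proofs. The $n^{1/3}$ points closest to the class mean form a core, which is where strong edges first percolate. The walk climbs to the core and mixes there after seeing at most about $n^{1/9}$ points, so it meets no label on the way (Appendix~\ref{app:mix}). The influence of a label is then governed by the number of core points that it reaches through strong edges. The most productive paths alternate between points nearer to and farther from the mean than the edge of the core, with deviations shrinking by a factor $2-\sqrt3$ at each step. Counting these paths gives $\kappa$ (Appendix~\ref{app:many}).

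\section{Comparison with Reported Experiments}
The theorems reproduce three observations of~\cite{liu}: a few flips can destroy an accurate classifier, a few can still suffice when there are many more labels, and degree is a poor guide to which labels to flip. The agreement is qualitative. Our results are asymptotic, MNIST is not a Gaussian mixture, and we ran no new experiments.

\section{Conclusion}
Label propagation with a narrow Gaussian kernel is fragile even on perfectly clustered data, because its harmonic measure concentrates on few labels. Some of the parameter range remains open. For $\rho\ge\frac13$ we treat $\beta<2/\sqrt3$, and for $\rho<\frac89$ also the limit $\beta\to\infty$ taken after $n\to\infty$. We do not determine the exponent for such $\rho$ at intermediate bandwidths, or when $\beta$ grows quickly with $n$.

\begin{thebibliography}{99}\small
\bibitem{zhu} X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.
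\bibitem{liu} X. Liu, S. Si, X. Zhu, Y. Li, C.-J. Hsieh. A unified framework for data poisoning attack to graph-based semi-supervised learning. NeurIPS, 2019.
\bibitem{franci} A. Franci, M. Cordy, M. Gubri, M. Papadakis, Y. Le Traon. Influence-driven data poisoning in graph-based semi-supervised classifiers. CAIN, 2022.
\bibitem{rosenfeld} E. Rosenfeld, E. Winston, P. Ravikumar, J. Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. ICML, 2020.
\bibitem{saban} M. Sabanayagam, L. Gosch, S. G\"unnemann, D. Ghoshdastidar. Exact certification of (graph) neural networks against label poisoning. arXiv:2412.00537.
\bibitem{thorpe} M. Thorpe, B. Wang. Robust certification for Laplace learning on geometric graphs. arXiv:2104.10837.
\bibitem{nadler} B. Nadler, N. Srebro, X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. NIPS, 2009.
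\bibitem{cst} J. Calder, D. Slep\v cev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.
\bibitem{poisson} J. Calder, B. Cook, M. Thorpe, D. Slep\v cev. Poisson learning: graph based semi-supervised learning at very low label rates. ICML, 2020.
\bibitem{luxburg} U. von Luxburg, A. Radl, M. Hein. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266.
\bibitem{mai} X. Mai, R. Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. JMLR, 2018.
\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos, M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. JMLR, 2010.
\bibitem{derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.
\bibitem{biroli} G. Biroli, M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807.
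\bibitem{zv} J. Zavatone-Veth, C. Pehlevan. Nadaraya--Watson kernel smoothing as a random energy model. arXiv:2408.03769.
\bibitem{lmp} A. Logan, M. Molloy, P. Pra\l at. A variant of the Erd\H os--R\'enyi random graph process. J. Graph Theory, 2023.
\bibitem{ab} L. Addario-Berry, J. Barrett. Multi-source invasion percolation on the complete graph. arXiv:2208.06509.
\bibitem{lp} R. Lyons, Y. Peres. \emph{Probability on Trees and Networks}. Cambridge, 2016.
\bibitem{lmsy} S. Liu, S. Mohanty, T. Schramm, E. Yang. Local and global expansion in random geometric graphs. STOC, 2023. arXiv:2210.00158.
\bibitem{talagrand} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.
\bibitem{panchenko} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}
Center the class at the origin and multiply all conductances by $e^{2\gamma d}$, which changes no prediction. Let $\theta_x=x/\|x\|$. Define the \emph{level} of a point and the \emph{alignment} of a pair by
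\[
a_x=\frac{d-\|x\|^2}{2\sqrt{d\ell}},\qquad g_{xy}=\sqrt{\frac d{2\ell}}\,\langle\theta_x,\theta_y\rangle .
\]
Write $V_a=\{x:a_x\ge a\}$. We use three facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item The densities of $a_x$ and $g_{xy}$ are log-concave, with logarithmic derivative $-(2s+o(1))\ell$ at $s$, uniformly for bounded $s$. This follows from the chi-square and beta densities and $d/\ell\to\infty$. Hence each variable lies in a fixed interval $I$ with probability $n^{-\inf_Is^2+o(1)}$.
\item Levels and directions are independent, and the alignments along the edges of a forest are independent.
\item Given $x,x'$ with $|g_{xx'}|\le2$ and bounded $s,s'\ge0$, a new point $y$ satisfies both $g_{xy}\ge s$ and $g_{x'y}\ge s'$ with probability at most $n^{-s^2-s'^2+o(1)}$. To see this, project $\theta_y$ on $s\theta_x+s'\theta_{x'}$, whose squared norm is $(1+o(1))(s^2+s'^2)$.
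\end{enumerate}
W.h.p.\ all $|a_x|\le1+o(1)$ and all $|g_{xy}|\le2$. Call this event $\mathcal G$. We count only configurations compatible with it. For bounded levels and alignments,
\begin{equation}\label{eq:w}
S_{xy}=n^{\beta w_{xy}},\qquad w_{xy}=a_x+a_y+\sqrt2\,g_{xy}\frac{\|x\|\|y\|}d=a_x+a_y+\sqrt2\,g_{xy}+o(1).
\end{equation}
From now on the \emph{weight} of an edge means $w_{xy}$.

We compute expected counts by cutting the ranges of levels and alignments into cells of length $\eta$. This costs a factor $n^{O(\eta)}$ per point, and $\eta$ is chosen after all other constants. Markov's inequality turns these counts into upper bounds that hold w.h.p. Given the levels, the number of points in a range of levels whose alignment with a given point lies in an interval is binomial. When its mean is a positive power of $n$, it is concentrated for all given points at once.

\begin{proof}[Proof of Lemma~\ref{le:reduce}]
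W.h.p.\ all squared distances within a class are $2d+O(\sqrt{d\ell})$. Those across classes are $2d+4\|\mu\|^2+O(\sqrt{d\ell}+\|\mu\|\sqrt\ell)$. Since $\gamma\|\mu\|^2/\ell\to\infty$, every cross conductance is at most $n^{-3}$ times every conductance within a class. So at each step, crossing is at most $2n^{-2}$ times as likely as jumping to a label of the current class. The walk therefore crosses before meeting a label with probability at most $2n^{-2}$. The score of $x$ is the expected value of the first label met.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:cut}]
The function $f=h_{C\cap L}-1_C$ vanishes on $L$. It is thus $\cE$-orthogonal to $h_{C\cap L}$, which gives $\cE(f)\le\cE(1_C)$. Now use $h_A\le1_C+f$.
\end{proof}

\begin{lemma}[Growth]\label{le:grow}
Let $\Gamma$ be a set of at least $n^{s-o(1)}$ points with pairwise $|g|\le2$, where $s>0$. Take $n^{r+o(1)}$ further points with independent uniform directions. If $g>0$ and $0<s+r-g^2<r$, then w.h.p.\ at least $n^{s+r-g^2-o(1)}$ of them have alignment at least $g$ with some point of $\Gamma$.
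\end{lemma}
\begin{proof}
Shrink $\Gamma$ to size $n^{s+o(1)}$. Let $Z$ count its points that have alignment at least $g$ with one new point. Then $\E Z=n^{s-g^2+o(1)}$. Since $s<g^2$, (P3) gives $\E Z^2\le2\E Z$. So $\mathbb P(Z>0)\ge\E Z/2$, independently for the new points.
\end{proof}

\begin{lemma}[Expansion]\label{le:exp}
Fix $a,g>0$ with $a^2+g^2<1$, and let $Y$ be $V_a$ or $V_a\cap U$. W.h.p., for all $f$, with $f_Y$ its mean on $Y$,
\[
\sum_{x\in Y}(f(x)-f_Y)^2\le n^{-(1-a^2-g^2)-\beta(2a+\sqrt2g-o(1))}\sum_{\{x,y\}\subseteq Y}S_{xy}(f(x)-f(y))^2 .
\]
\end{lemma}
\begin{proof}
Take $N$ uniform points on the sphere, and join pairs with inner product at least $\tau$, an event of probability $p$. Theorem~1.7 of~\cite{lmsy} states that, when $d\tau^2\to\infty$, w.h.p.\ the second eigenvalue of the normalized adjacency matrix is at most $(1+o(1))\max\{\tau,\log^4N/\sqrt{pN}\}$. Apply it to $Y$, given the levels, with $\tau=g\sqrt{2\ell/d}$. The second eigenvalue is $o(1)$, and all degrees are $n^{1-a^2-g^2+o(1)}$. Each edge has weight at least $2a+\sqrt2g-o(1)$.
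\end{proof}

\section{Proof of Theorem~\ref{th:few}}\label{app:few}
In this appendix $b=\min(\beta/2,1/\sqrt3)$ and $G=1-3b^2+3\beta b$. For a small $\eta>0$, let $Y=V_{b-\eta}\cap U$.

Fix a point $x$. The cell $(a_y,g_{xy})\approx(a,g)$ contains w.h.p.\ $n^{1-a^2-g^2+o(1)}$ unlabeled points if $a^2+g^2<1$, and none if $a^2+g^2>1$. On the unit disc, $1-a^2-g^2+\beta(a+\sqrt2g)$ has its unique maximum $G$ at $(b,\sqrt2b)$. For labeled points $1$ is replaced by $\rho$, and the maximum is smaller. Thus w.h.p.
\begin{equation}\label{eq:deg}
\sum_{y\ne x}S_{xy}=n^{\beta a_x+G+\beta o(1)},
\end{equation}
and all but a fraction $o(1)$ of this sum comes from $y\in U$ with $(a_y,g_{xy})$ within $\eta$ of $(b,\sqrt2b)$. When $\beta\to\infty$, the same argument applies to the exponents divided by $\beta$. In particular, for all but $o(n)$ points $x\in U$, we have $a_x=o(1)$ and the first step of the walk uses such an edge with probability $1-o(1)$.

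\subsection{Part (a)}
Here $b=\beta/2$ and $3b^2<1$. Let $\sigma$ be uniform on $Y$. Each first step of the kind just described has probability at most $n^{-(1-3b^2)+O(\eta)}$. Each $y\in Y$ receives such steps from at most $n^{1-2b^2+O(\eta)}$ points. Since $|Y|=n^{1-b^2+O(\eta)}$, uniformly in $A$,
\begin{equation}\label{eq:first}
\nu(A)\le o(1)+n^{O(\eta)}\sigma(h_A).
\end{equation}

Let $E_0$ be the set of pairs $(i,y)\in L\times Y$ with $a_i\ge b$ and $g_{iy}\ge\sqrt2b$. Since $b^2<\rho$, there are at least $n^{1+\rho-\beta^2-o(1)}$ of them. Each has conductance at least $n^{2\beta^2-O(\eta)}$, and each $y$ lies in at most $n^{1-3b^2+o(1)}$ of them. If $f=0$ on $L$, then Lemma~\ref{le:exp} with $g=\sqrt2b$ gives
\[
|E_0|\,\sigma(f)^2\le2\sum_{E_0}f(y)^2+2\sum_{E_0}(f(y)-\sigma(f))^2\le n^{-2\beta^2+O(\eta)}\cE(f).
\]
Hence $R_\sigma\le n^{-(1+\rho+\beta^2)+O(\eta)}$.

Put $z_0=(b,b,\sqrt2b)$. The edges at labels with $(a_i,a_y,g_{iy})\approx z$ have expected total conductance $n^{1+\rho+\beta^2-|z-z_0|^2+o(1)}$. Those with $|z-z_0|\le\eps$ start in $L_\eps=\{i\in L:|a_i-b|\le\eps\}$, and contribute at most $n^{1+5b^2+O(\eps)}$ per label. Lemma~\ref{le:cut} with $C=A$ and \eqref{eq:first} yield
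\[
\nu(A)\le o(1)+n^{O(\eta)}\Big(n^{-\eps^2}+|A\cap L_\eps|\,n^{-(\rho-b^2)+O(\eps)}\Big)^{1/2}.
\]
Take $\eta$ much smaller than $\eps^2$. Then $\nu(L\setminus L_\eps)=o(1)$, while $|L_\eps|=n^{\rho-b^2+O(\eps)}$. Also every set of size at most $n^{\rho-b^2-C\eps}$ has influence $o(1)$, for a suitable constant $C$. Since $\eps$ is arbitrary, (a) follows.\qed

\subsection{Part (b)}
Now $\sqrt\rho<b$. Delete the edges between labels, which do not affect $h_A$. Put $D_i=\sum_{y\in U}S_{iy}$, $D=\sum_{i\in L}D_i$ and $p_i=D_i/D$.

\paragraph{The dominant edges.}
The cell $(a_i,a_y,g_{iy})\approx z$ contains at most $n^{1+\rho-|z|^2+o(1)}$ edges. W.h.p.\ it is empty unless $z_1^2\le\rho$ and $|z|^2\le1+\rho$, up to $o(1)$. Its contribution to $D$ has exponent at most $1+\rho-|z|^2+\beta(z_1+z_2+\sqrt2z_3)$. At $z_0=(\sqrt\rho,b,\sqrt2b)$ the gradient of this concave function is
\[
(\beta/b-2)z_0+\beta(1-\sqrt\rho/b)(1,0,0).
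\]
Both coefficients are nonnegative, and the first is positive only if $|z_0|^2=1+\rho$. So $z_0$ is the unique maximizer under the two constraints. This remains true after dividing by $\beta\to\infty$. The maximum is $G+\beta\sqrt\rho$, and by \eqref{eq:deg} the label of highest level attains it. Therefore $D=n^{G+\beta\sqrt\rho+\beta o(1)}$, and all but $o(D)$ comes from edges with $z=z_0+o(1)$. In particular,
\begin{equation}\label{eq:level}
\sum_ip_i\,|a_i-\sqrt\rho|\to0\quad\text{in probability.}
\end{equation}

\paragraph{Influence is degree.}
We have $\cE(h_A)\le\cE(1_A)\le D$. Let $\bar h_A$ be the mean of $h_A$ on $Y$. For small $\eta$, Lemma~\ref{le:exp} gives
\[
\max_{y\in Y}(h_A(y)-\bar h_A)^2\le n^{-G-\beta b+O(\beta\eta)}D=o(1).
\]
Summing the equations for $h_A$ over $U$ gives $\sum_{i\in L}\sum_{y\in U}S_{iy}h_A(y)=\sum_{i\in A}D_i$. Edges ending outside $Y$ contribute $o(D)$, so $\bar h_A=\sum_{i\in A}p_i+o(1)$. After one step of the walk we obtain
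\begin{equation}\label{eq:vote}
h_A(x)=\sum_{i\in A}p_i+o(1)
\end{equation}
uniformly in $A$, for all $x\in U$ outside a set of size $o(n)$ that does not depend on $A$.

\paragraph{The limit law.}
Let $P_k=\sum_ip_i^k$. Talagrand's identities~\cite{talagrand,panchenko} state that, for $\mathrm{PD}(\alpha)$ weights and positive integers $k_1,\dots,k_r$ with sum $k$,
\begin{equation}\label{eq:tal}
k\,\E\Big[P_{k_1+1}\prod_{j\ge2}P_{k_j}\Big]=(k_1-\alpha)\,\E\prod_{j}P_{k_j}+\sum_{j\ge2}k_j\,\E\Big[P_{k_1+k_j}\prod_{j'\ne1,j}P_{k_{j'}}\Big].
\end{equation}
They hold trivially for $\alpha=0$. With $P_1=1$, they determine all joint moments by induction on $k$. We verify them up to $o(1)$ by integration by parts, as is customary for spin glasses.

Condition on $\mathcal G$. The levels remain independent, with truncated densities. Differentiating the exact formula in \eqref{eq:w} gives $\partial\log D_i/\partial a_i=(1+o(1))\beta\ell$, and the other $D_j$ do not depend on $a_i$. Put $\Psi_i=p_i^{k_1}\prod_{j\ge2}P_{k_j}$ and $\partial_i=\partial/\partial\log D_i$. Then $0\le\Psi_i\le p_i$ and $|\partial_i\Psi_i|\le2kp_i$. Integrate by parts in $a_i$ using (P1), and sum over $i$. The boundary terms total $mn^{-1+o(1)}=o(1)$. By \eqref{eq:level},
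\[
\E\sum_i\partial_i\Psi_i=\E\sum_i\frac{2a_i}\beta\Psi_i+o(1)=\alpha\,\E\prod_jP_{k_j}+o(1).
\]
Since $\partial_ip_i^{s}=sp_i^s(1-p_i)$ and $\partial_iP_s=s(p_i^s-p_iP_s)$, this is \eqref{eq:tal} up to $o(1)$.

The functions $P_k$, $k\ge2$, are continuous and separate points on the compact set of decreasing nonnegative sequences with sum at most one. So the sorted $p_i$ converge in law to $\mathrm{PD}(\alpha)$. Almost surely no partial sum of the limit equals $\frac12$. The two classes are independent, so \eqref{eq:vote} and Lemma~\ref{le:reduce} give the limit law of $B$. Finally, at most one weight exceeds $\frac12$. Integrating the intensity of the $\mathrm{PD}(\alpha)$ weights gives
\[
\mathbb P(N_\alpha=1)=\frac{\sin\pi\alpha}\pi\int_{1/2}^1s^{-\alpha-1}(1-s)^{\alpha-1}ds=\frac{\sin\pi\alpha}{\pi\alpha}.
\]
This completes the proof.\qed

\section{The Walk Mixes Before It Meets a Label}\label{app:mix}
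From now on $\beta$ is large and fixed. The symbol $\eb$ denotes quantities that do not depend on $n$ and tend to zero as $\beta\to\infty$, with $\rho$ and $\eps$ fixed. Put
\[
a_\circ=\tfrac1{\sqrt3},\quad a_*=\sqrt{\tfrac23},\quad t_*=3a_*=\sqrt6,\quad\Delta=\beta^{-2/3},\quad\delta=\beta^{-2},\quad\hat a=a_*-\Delta .
\]
Define
\[
t(a)=\begin{cases}a+\sqrt3,&a\le a_\circ,\\ 2a+\sqrt{2(1-a^2)},&a_\circ\le a\le a_*.\end{cases}
\]
This function is increasing, concave and $C^1$, with $t(a_*)=t_*$ and $t'(a_*)=0$. On $[a_\circ,a_*]$ we have $-8\le t''\le-2$. Hence $t'(\hat a)\ge2\Delta$ and $t_*-t(\hat a)\le4\Delta^2$. Also $t(a)-a\ge2a_*$.

For $b\le a_*$, write $\bar b=\max(b,a_\circ)$, $\chi=a_*-\bar b$, $\lambda=\sqrt{2(1-\bar b^2)}$ and $\omega=2\bar b-\lambda$. The derivative of $\lambda$ in $\bar b$ lies in $[-2,-1]$, and $t'(b)=2(\lambda-\bar b)/\lambda$. Therefore
\begin{equation}\label{eq:slopes}
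\chi\le\lambda-a_*\le2\chi,\qquad\max(0,a_*-4\chi)\le\omega\le a_*,\qquad t'(b)\le5(\lambda-a_*).
\end{equation}
A point of level $a$ has in expectation $n^{e_b(a,a')+o(1)}$ edges of weight at least $t(b)$ to level $a'$, where
\[
e_b(a,a')=1-a'^2-\tfrac12\big(t(b)-a-a'\big)_+^2 .
\]
With $u=b-a$ and $u'=\bar b-a'$ we have $t(b)-a-a'=\lambda+u+u'$. If this is nonnegative, then
\begin{equation}\label{eq:step}
e_b(a,a')=\omega u'-\lambda u-u'^2-\tfrac12(u+u')^2 .
\end{equation}
In all cases $e_b(a,a')\le\omega u'-\lambda u-u'^2$, because $\frac12s_+^2\ge\lambda s-\frac12\lambda^2$.

Give each point the mass $c(x)=n^{\beta t(\min(a_x,\hat a))}$, and let $\pi=c/c(V)$. The function $\Phi(a)=1-a_+^2+\beta t(a)$ is strictly increasing for $a\le\hat a$. So w.h.p.
\begin{equation}\label{eq:pi}
\pi(V_a)=1-o(1)\ \text{ for each fixed }a<\hat a,\qquad\max_x\pi(x)\le n^{-1/3}.
\end{equation}

\begin{lemma}[Poincar\'e inequality]\label{le:poincare}
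W.h.p., $\sum_xc(x)(f(x)-\pi(f))^2\le n^\delta\cE(f)$ for all $f$.
\end{lemma}
\begin{proof}
Take a finite grid of mesh at most $\eta$ in $[-2,\hat a]$ that contains $-2$, $a_\circ$ and $\hat a$. Let $\bar f$ be the mean of $f$ on $V_{\hat a}$, and let $Q_a$ be the mean of $(f-\bar f)^2$ on $V_a$. We claim that $Q_a\le n^{-\Phi(a)+O(\eta)}\cE(f)$ at the grid points.

For $a\ge a_\circ$, Lemma~\ref{le:exp} with $g^2=1-a^2-\eta$ gives this bound for the variance of $f$ on $V_a$. The next grid set is a fraction $n^{-O(\eta)}$ of $V_a$, so the squared difference of the two means obeys the same bound. Add these finitely many differences up to $\hat a$, using that $\Phi$ increases.

For $a<a_\circ$, take the pairs $(x,y)\in V_a\times V_{a_\circ}$ with $x\ne y$ and $g_{xy}\ge\sqrt{2/3}-\eta$. Their weights are at least $t(a)-O(\eta)$. On each side the degrees are a positive power of $n$ and are equal up to a factor $1+o(1)$. Averaging $(f(x)-\bar f)^2\le2(f(x)-f(y))^2+2(f(y)-\bar f)^2$ over these pairs gives $Q_a\le n^{-\Phi(a)+O(\eta)}\cE(f)+3Q_{a_\circ}$. This proves the claim.

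Finally $\sum_xc(x)(f(x)-\bar f)^2\le n^{O(\eta)}\sum_an^{\Phi(a)}Q_a$. Replacing $\bar f$ by $\pi(f)$ only decreases the left side.
\end{proof}

A spectral gap does not by itself stop the walk from meeting a label, because the walk makes many brief excursions along strong edges. The next proposition controls them.

\begin{proposition}\label{pr:mix}
If $\rho<\frac89$ and $\beta$ is large, then $\sup_{A\subseteq L}|\nu(A)-\pi(h_A)|\to0$ in probability.
\end{proposition}
\begin{proof}
Fix $0<\eps\le10^{-3}$ with $\frac19+3\eps<1-\rho$. Start at a given unlabeled point $x_0$ and jump from $x$ to $y$ at rate $S_{xy}/c(x)$, ignoring the labels. Kill the walk at an independent exponential time $\zeta$ of mean $T=n^{3\delta}$. Its spectral gap is at least $n^{-\delta}$ and $\min\pi\ge n^{-O(\beta)}$, so its final position has law $\pi$ up to $o(1)$ in total variation. By optional stopping, it is enough to prove that the walk w.h.p.\ meets no label before $\zeta$. By exchangeability of the other points, it is enough to prove that it w.h.p.\ visits at most $n^{1/9+3\eps}$ points. Probabilities now refer to both the sample and the walk.

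\paragraph{Step 1: local times.}
Let $\Lambda_x$ be the time spent so far at $x$, divided by $c(x)$. If $z$ is first entered from $x$, call $z$ a \emph{child} of $x$. Put
\[
r_{x_0}=1/c(x_0),\qquad r_z=\min\{1/c(z),\ r_x+1/S_{xz}\}.
\]
Killing amounts to joining each $y$ to a cemetery with conductance $c(y)/T$. If $z$ is visited, its final $\Lambda_z$ is exponential, with mean equal to the effective resistance from $z$ to the cemetery. That resistance is at most $Tr_z$. So w.h.p.\ $\Lambda_z<\ell^2Tr_z$ for all visited $z$.

Define $b_z\in[\min(a_z,\hat a),\hat a]$ by $r_z=n^{-\beta t(b_z)}$. Since $t(b_z)\ge\min(t(b_x),w_{xz})-o(1)$ and $t'\ge2\Delta$ below $\hat a$,
\begin{equation}\label{eq:rank}
b_z\ge\max\{\min(a_z,\hat a),b_x\}-\frac{(t(b_x)-w_{xz})_+}{2\Delta}-o(1).
\end{equation}
The \emph{potential} of a visited point is $W_z=n^{a_*(a_z-b_z)}$.

Stop the walk at time $\min(\zeta,\ell T)$, or when some $\Lambda_z$ reaches $\ell^2Tr_z$. Also stop it just before it enters a new point whose level is outside $[-2,a_*+\eps]$ or whose alignment with its parent is outside $[-2,2]$. The rule on levels applies to $x_0$ too. Every way of stopping before $\zeta$ has probability $o(1)$, except possibly a jump to a level above $a_*+\eps$. Step~4 deals with that case.

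Put $s_0=\beta^{-7/6}$. A point is \emph{light} until the walk has spent time $n^{-\beta s_0}$ there, and \emph{heavy} afterwards. At most $\ell Tn^{\beta s_0}\le n^{\eb}$ points become heavy. For a visited $x$, write $a=a_x$, $b=b_x$, $u=b-a$ and $\xi=t(b)-t(\min(a,\hat a))\ge0$. Then
\begin{equation}\label{eq:local}
\Lambda_x\le n^{-\beta(t(b)+s)+4\delta}
\end{equation}
holds always with $s=0$, and with $s=(s_0-\xi)_+$ while $x$ is light.

\paragraph{Step 2: comparison with branching.}
Remove a point $z$ from the sample and run the walk on the rest. The original walk can be coupled to agree with this one until its first jump to $z$. That jump occurs when some $\Lambda_x$ first exceeds an independent exponential variable of rate $S_{xz}$. The position of $z$ is independent of the reduced walk.

Consequently, an expected sum over children is at most an expected sum over the points $x$ visited by a walk on one point fewer. In that sum, $x$ is credited with an expected number of children at level $a'$ and edge weight $w'$ whose exponent is
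\begin{equation}\label{eq:child}
1-a'^2-\tfrac12(w'-a-a')_+^2-\beta\big(t(b)+s-w'\big)_++4\delta+o(1).
\end{equation}
Here $s$ is as in \eqref{eq:local}. For children born to heavy parents we use $s=0$ and sum only over the points that become heavy.

For large $\beta$, \eqref{eq:child} is largest at $w'=t(b)+s$. This remains so if we weight each child by the bound on its potential given by \eqref{eq:rank}, because $1/\Delta=o(\beta)$.

\paragraph{Step 3: the total potential is small.}
For $a'\le a_*+\eps$ we have $t(b)-a-a'\ge a_*-\Delta-2\eps>\frac12$. So the children of $x$ at level $a'$ have expected total potential at most $W_xn^{E-s/2+5\delta}$, where
\[
E=e_b(a,a')+a_*u+J,\qquad J=a_*\big(a'-\max\{\min(a',\hat a),b\}\big).
\]
We first check that
\begin{equation}\label{eq:J}
\omega u'+J\le\tfrac12u'^2+8\Delta^2 .
\end{equation}
If $a'\le\hat a$, the left side is nonpositive, since $0\le\omega\le a_*$ and $\omega=0$ for $b\le a_\circ$. If $a'>\hat a$, put $v=-u'\in(\chi-\Delta,\chi+\eps]$, so that $J=a_*(v-\chi+\Delta)$. For $\chi\le0.1$, \eqref{eq:slopes} bounds the left side by
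\[
(4v-a_*)(\chi-\Delta)+4\Delta v\le4\Delta v\le\tfrac12v^2+8\Delta^2.
\]
For $\chi>0.1$ it is at most $J\le\eps+\Delta\le v^2/2$. This proves \eqref{eq:J}.

By \eqref{eq:step} and \eqref{eq:J}, $E\le-(\lambda-a_*)u-u^2/4+8\Delta^2$. If $u\ge0$, then $\xi\le t'(b)u+4u^2\le5(\lambda-a_*)u+4u^2$. If $u<0$, then $b=\hat a$, $\xi=0$ and $\lambda-a_*\le2\Delta$. In both cases
\[
E\le-\xi/16+12\Delta^2 .
\]
For a light parent, $\xi/16+s/2\ge s_0/16$, and $s_0$ is much larger than $\Delta^2$ and $\delta$. So light parents multiply potential by at most $n^{-s_0/20}$ in expectation. Heavy parents multiply it by at most $n^{\eb}$.

Let $\mathcal W$ be the maximum, over sample sizes at most $n+m$, of the expected total potential of the visited points. Each single potential is at most $n^{a_*(\eps+\Delta)}$, and at most $n^{\eb}$ points become heavy. Step~2 gives $\mathcal W\le n^{-s_0/20}\mathcal W+n^{a_*\eps+\eb}$. Hence $\mathcal W\le n^{a_*\eps+\eb}$.

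\paragraph{Step 4: conclusion.}
Let $a'>a_*+\eps$ and $v=a'-\bar b\ge\chi+\eps$. Then $\omega v+v^2\ge a_*\eps+\eps^2$. For $\chi\le0.1$ this follows from $(a_*-4\chi)(\chi+\eps)\ge a_*\eps$, and for $\chi>0.1$ from $v^2>0.01$. Also $-\lambda u\le-a_*u+\eb$. Thus $n^{e_b(a,a')}\le W_xn^{-a_*\eps-\eps^2+\eb}$. By Step~2, the walk is stopped by such a level with probability at most $n^{-\eps^2+\eb}=o(1)$.

Finally,
\[
\max_{a'}e_b(a,a')=1-\tfrac13(t(b)-a)^2\le1-\tfrac13(2a_*+u)^2\le\tfrac19-\tfrac43a_*u .
\]
Since $u\ge-\eps-\Delta$, each $x$ is credited with at most $W_xn^{1/9+\eps+\eb}$ children. The expected number of visited points is therefore at most $n^{1/9+2\eps+\eb}$.
\end{proof}

We also record a consequence of Lemma~\ref{le:poincare}. Suppose that each point of a nonempty set $\Gamma$ is joined to $L$ by a path of at most $k$ edges, all of weight at least $w$. Then
\begin{equation}\label{eq:res}
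R_\pi\le2n^\delta/c(\Gamma)+2kn^{-\beta w}.
\end{equation}
Indeed, if $f=0$ on $L$ and $y\in\Gamma$, then $\pi(f)^2\le2(f(y)-\pi(f))^2+2kn^{-\beta w}\cE(f)$. Average this over $\Gamma$ with weights $c$.

\section{Proof of Theorems~\ref{th:many} and~\ref{th:degree}}\label{app:many}
For $\rho<\frac13$, Theorem~\ref{th:many} follows from Theorem~\ref{th:few}(b). Below, $\eps$ is small in terms of $\rho$, and $\beta$ is large in terms of both. It suffices to obtain errors in the exponent that vanish with $\eps$.

\subsection{The range $\frac13\le\rho\le\frac59$}
Only the upper bound needs proof. By continuity there is $b\in[a_\circ,a_*]$ with
\[
\rho+1-b^2-\tfrac13(t(b)-b)^2=0 .
\]
Apply Lemma~\ref{le:grow} to the labels of level at least $\frac13(t(b)-b)-\frac\eps2$ and to $V_b\cap U$, with $g=\frac{\sqrt2}3(t(b)-b)$. It gives an edge of weight at least $t(b)-\eps$ from a label to $V_b$. By \eqref{eq:res}, $R_\pi\le n^{-\beta(t(b)-\eps)+1}$.

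Keep the edges of weight at least $t(b)-2\eps$. Let $A$ be the set of labels whose component meets $V_{b-\eps^{1/3}}$, and let $C$ be the union of the components of the other labels. Then $\pi(C)=o(1)$ by \eqref{eq:pi}, and $S(\partial C)\le4n^{2+\beta(t(b)-2\eps)}$. Lemma~\ref{le:cut} and Proposition~\ref{pr:mix} give $\nu(A)=1-o(1)$.

It remains to bound $|A|$. Since $\rho\le b^2$, at most $n^{O(\eps^{1/3})}$ labels lie in $V_{b-\eps^{1/3}}$. Every other label of $A$ starts a path $x_0,\dots,x_k$ such that $u_j=b-a_{x_j}$ exceeds $\eps^{1/3}$ exactly for $j<k$. Up to $O(\eps)$ per step, the choice of the first edge has exponent at most
\[
\rho+1-a_{x_1}^2-\tfrac13(t(b)-a_{x_1})^2=\tfrac23\omega u_1-\tfrac43u_1^2,
\]
and each later step has exponent at most $\omega u_j-\lambda u_{j-1}-u_j^2$. Since $0\le\omega\le\lambda$, the total is at most $O(\eps^{1/3})-(k-1)\eps^{2/3}/2$. Summing over cells and over $k$ gives $|A|\le n^{O(\eps^{1/3})}$ w.h.p.\qed

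\subsection{The range $\frac59<\rho<\frac89$}
Call $v=a-a_*$ the \emph{offset} of a level. Put
\[
q=2-\sqrt3,\qquad\varphi(v)=a_*v-\tfrac{\sqrt3-1}2v^2 .
\]
The function $\varphi$ is increasing on the offsets allowed by $\mathcal G$. On $\mathcal G$ we have $0.4<t_*-a-a'<5$, and expanding \eqref{eq:step} at $b=a_*$ gives
\begin{equation}\label{eq:key}
e_{a_*}(a_*+v,a_*+v')=\varphi(v)-\varphi(v')-\big(1+\tfrac{\sqrt3}2\big)(v'+qv)^2 .
\end{equation}
Raising the weight threshold from $t_*$ by $y\ge0$ lowers this exponent by at least $0.4y$. Lowering the threshold by $y$ raises the exponent by at most $5y$.

The edges of weight at least $t_*$ from labels of level $a$ to points of offset $v$ have exponent $M(v)-\frac32(a-a^L(v))^2$, where $a^L(v)=(2a_*-v)/3$ and
\[
M(v)=\rho+1-(a_*+v)^2-\tfrac13(2a_*-v)^2=\rho-\tfrac59-\tfrac23a_*v-\tfrac43v^2 .
\]
Define
\[
H(v)=M(v)+\varphi(v),\qquad\bar H(v)=1-(a_*+v)^2+\varphi(v)=\tfrac13-a_*v-\tfrac{\sqrt3+1}2v^2 .
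\]
Three positive offsets matter.
\begin{itemize}[noitemsep,leftmargin=*]
\item The maximizer of $H$ is $v^{\rm opt}=\frac12(3\sqrt3-5)a_*$, and $H(v)=H(v^{\rm opt})-(\frac56+\frac{\sqrt3}2)(v-v^{\rm opt})^2$.
\item The positive root of $M$ is $v^{\rm root}$.
\item The offset $v^{\rm sat}=2a_*-\sqrt{3\rho}$ satisfies $H(v^{\rm sat})=\bar H(v^{\rm sat})$, and $H<\bar H$ to its left.
\end{itemize}
Let $v_\rho$ be the least of the three. Direct calculation gives $M(v^{\rm opt})=\rho-(11-6\sqrt3)$, and $v^{\rm sat}=v^{\rm opt}$ at $\rho=6-3\sqrt3$. It follows that $M(v_\rho)=\kappa(\rho)$. Put $F=H(v_\rho)=\kappa(\rho)+\varphi(v_\rho)$. Then $0<H(0)<F\le\bar H(v_\rho)<\frac13$.

\begin{lemma}[Conductance to the labels]\label{le:cond}
W.h.p.\ $R_\pi\le n^{-\beta t_*-F+\eb}$.
\end{lemma}
\begin{proof}
Fix $0<\eps'<v_\rho$. Put $v_1=v_\rho-\eps'$ and $v_j=(-q)^{j-1}v_1$, and take an odd $k$ with $v_k<\eps'$. Put $v_0=a^L(v_1)-a_*$, and let $\Gamma_0$ be the set of labels of offset at least $v_0$. Its size has exponent $\rho-a^L(v_1)^2>0$. For $1\le j\le k$, choose disjoint intervals $I_j$ with left endpoints $v_j$. Let $\Gamma_j$ consist of the unlabeled points with offset in $I_j$ that have alignment at least $(a_*-v_{j-1}-v_j+2/\beta)/\sqrt2$ with some point of $\Gamma_{j-1}$.

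By \eqref{eq:key} and repeated use of Lemma~\ref{le:grow},
\[
|\Gamma_j|\ge n^{H(v_1)-\varphi(v_j)-O(k/\beta)}\qquad(1\le j\le k).
\]
The directions used at each stage are new, because the intervals are disjoint. The two inequalities required by Lemma~\ref{le:grow} hold for large $\beta$, because $H(v_1)-\varphi(v_j)\ge M(v_1)>0$ and $H(v_1)<\bar H(v_1)\le\bar H(v_j)$.

All edges used have weight at least $t_*+1/\beta$. Each point of $\Gamma_k$ has mass at least $n^{\beta t_*-4\beta\Delta^2}$, and $\beta\Delta^2\to0$. So \eqref{eq:res} gives $R_\pi\le n^{-\beta t_*-F+O(\eps')}$ for all large $\beta$. Since $\eps'$ is arbitrary, the lemma follows.
\end{proof}

\paragraph{The cuts.}
Call a point \emph{high} if its offset is at least $-\beta^{-1/3}$. A directed edge $x\to y$ is \emph{open} if
\[
w_{xy}\ge\begin{cases}t_*+\delta,&y\text{ high},\\ t_*-3/\beta,&\text{otherwise.}\end{cases}
\]
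Let $C_i$ be the set of points reachable from the label $i$ along open edges, including $i$. Put $C_A=\bigcup_{i\in A}C_i$. An \emph{exit} of $C_i$ is a pair $(x,y)$ with $x\in C_i$, $y\notin C_i$ and $w_{xy}\ge t_*-3/\beta$. For an exit, $y$ is high and $w_{xy}<t_*+\delta$. All edges of weight below $t_*-3/\beta$ together have conductance less than $n^{\beta t_*}$. Hence
\begin{equation}\label{eq:boundary}
S(\partial C_A)\le n^{\beta t_*+\eb}\big(1+\#\{\text{pairs that are exits of some }C_i,\ i\in A\}\big).
\end{equation}

\paragraph{Counting routes.}
A \emph{route} is a path of distinct points $x_0,\dots,x_k$, $k\ge1$, whose first $k-1$ edges are open, whose last edge has weight at least $t_*-3/\beta$, and whose last point is high. Every exit of $C_i$ is the last edge of a route from $i$. Write $v_j$ for the offset of $x_j$ and $\Xi=\sum_{j=2}^k(v_j+qv_{j-1})^2$. The expected number of routes with given offsets has exponent at most
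\begin{align}
&\varphi(v_0)-k\delta/5+\eb&&\text{from a given point,}\label{eq:point}\\
&H(v_1)-\big(a_{x_0}-a^L(v_1)\big)^2-\Xi-k\delta/5+\eb&&\text{from all the labels.}\label{eq:label}
\end{align}

To prove this, first set all thresholds to $t_*$. Then \eqref{eq:key} telescopes, and $-\varphi(v_k)\le\eb$ because $x_k$ is high. Let $k'$ be the number of points among $x_1,\dots,x_{k-1}$ that are not high. Restoring the true thresholds adds at most $-0.4k\delta+16(k'+1)/\beta$. Since $q<1$,
\[
k'\le\beta^{2/3}\sum_{j\ge1}v_j^2=O\big(\beta^{2/3}(1+\Xi)\big).
\]
So $16(k'+1)/\beta\le\eb(1+\Xi)$, and the spare term $-\frac{\sqrt3}2\Xi$ from \eqref{eq:key} absorbs $\eb\Xi$. Choose the cells so small that they cost at most $\delta/5$ per step. This gives \eqref{eq:point} and \eqref{eq:label}. The remaining term $-k\delta/5$ lets us sum over all lengths and cells, even with an extra factor $k$.

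Call a route from a label \emph{typical} if $k\ge2$, $|v_1-v_\rho|\le\eps$, and $v_j\le v_\rho+\eps$ for all $j<k$. By \eqref{eq:label}, the expected number of typical routes is at most $n^{F+\eps+\eb}$.

\begin{lemma}[Atypical routes]\label{le:atyp}
W.h.p.\ the atypical routes from labels have at most $n^{F-\eps^2/5}$ distinct last edges.
\end{lemma}
\begin{proof}
Routes with $k=1$ have exponent at most $M(v_1)+\eb\le H(0)+\eb$. Routes with $v_1<v_\rho-\eps$ have $H(v_1)\le F-\eps^2$. There remain the routes with $v_1\ge v_\rho-\eps$ and $v_j>v_\rho+\eps$ for some $j<k$.

Suppose $v_\rho=v^{\rm sat}$. The part from $x_j$ onward is itself a route. Sum \eqref{eq:point} over all starting points with offset above $v_\rho+\eps$. The resulting exponent is at most $\bar H(v_\rho+\eps)+\eb\le F-a_*\eps+\eb$.

In the other two cases we may assume $v_1\le v_\rho+\eps$ and $H(v_1)\le F+\eb$. If $v_\rho=v^{\rm opt}$, this is because $H\le F$, and $H\le F-\eps^2$ beyond $v_\rho+\eps$. If $v_\rho=v^{\rm root}$, it is because w.h.p.\ no first edge has $v_1>v_\rho+\eb$, as $M$ is negative there.

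Then one of the squares subtracted in \eqref{eq:label} exceeds $\eps^2/4$. Otherwise we would have $a_{x_0}<a_*$ and, by induction, $|v_j|\le q|v_{j-1}|+\eps/2\le v_\rho+\eps$ for all $j\ge2$. So these routes have exponent at most $F-\eps^2/4+\eb$.
\end{proof}

Every high point of $C_L$ is a label or ends a route from a label. There are w.h.p.\ at most $n^{F+2\eps}$ such endpoints, and $F+2\eps<\frac13$. By symmetry $\E\pi(L)=m/(n+m)$. So \eqref{eq:pi} gives $\pi(C_L)=o(1)$ w.h.p.

Let $Z_i$ be the number of exits of $C_i$ that end a typical route from $i$. Combine Proposition~\ref{pr:mix}, Lemmas~\ref{le:cut}, \ref{le:cond} and~\ref{le:atyp}, and \eqref{eq:boundary}. W.h.p., simultaneously for all $A\subseteq L$,
\begin{equation}\label{eq:master}
\nu(A)\le o(1)+\Big(n^{-F+\eb}\sum_{i\in A}Z_i\Big)^{1/2}.
\end{equation}

\paragraph{The upper bound in Theorem~\ref{th:many}.}
By \eqref{eq:master}, the labels with $Z_i>0$ have total influence $1-o(1)$. Each of them has an edge of weight at least $t_*-3/\beta$ to a point with offset within $\eps$ of $v_\rho$. So w.h.p.\ their number is at most $n^{M(v_\rho-\eps)+\eb}\le n^{\kappa(\rho)+2\eps}$.

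\paragraph{The lower bound in Theorem~\ref{th:many}.}
We claim that
\begin{equation}\label{eq:second}
\E\Big[1_{\mathcal G}\sum_iZ_i^2\Big]\le n^{F+\varphi(v_\rho)+2\eps+\eb}.
\end{equation}
Given two exits counted by $Z_i$, choose typical routes $P,P'$ from $i$ that end with them. All their points except the last lie in $C_i$, and the two last points lie outside. Let $p$ be the last non-final point of $P'$ that lies on $P$. Its offset is at most $v_\rho+\eps$. The rest of $P'$ is a route from $p$ that avoids $P$ after $p$, except that it may end at the last point $y$ of $P$. Together, $P$ and this continuation determine the two exits.

Condition on the points of $P$. By \eqref{eq:point}, the expected number of continuations from $p$ that avoid $y$ is at most $n^{\varphi(v_\rho)+\eps+\eb}$. At most one continuation consists of the single edge $(p,y)$. In a longer continuation ending at $y$, the last new point has two alignment constraints. By (P3), such continuations obey the same estimate, but without the factor $n^{1-a_y^2}\ge n^{-o(1)}$ for choosing the endpoint. Summing over $p$ and $P$ proves \eqref{eq:second}.

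By Cauchy--Schwarz, w.h.p.\ every $A$ with $|A|\le n^{\kappa(\rho)-3\eps}$ satisfies $\sum_{i\in A}Z_i\le n^{F-\eps/2+\eb}$. By \eqref{eq:master} it has influence $o(1)$. This holds in both classes, so $B>n^{\kappa(\rho)-3\eps}$.\qed

\subsection{The degree baseline}
Fix a small $\eps'\le10^{-4}$ and use the construction above with $\eps=\eps'/10$. Let $A$ be the set of labels that have an edge of weight at least $t_*+\eps'$. We count the typical routes from $A$. In each of the following cases we gain a factor over the bound $n^{F+\eps+\eb}$.
\begin{itemize}[leftmargin=*]
\item If the label has level above $0.56$, then \eqref{eq:label} gives a factor $n^{-10^{-4}}$, because $a^L(v_1)<0.55$. In the remaining cases its level is at most $0.56$.
\item If the strong edge is the first edge of the route, the higher threshold gives $n^{-0.4\eps'+\eb}$.
\item If it goes to a point off the route, we gain $n^{1-(t_*-0.56)^2/3+o(1)}\le n^{-0.1}$.
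\item If it goes to a later point of the route, its alignment exceeds $0.6$. Exposing the direction of the label last and using (P3), we gain $n^{-0.3}$.
\end{itemize}
Thus w.h.p.\ $\sum_{i\in A}Z_i\le n^{F-0.3\eps'+\eb}$, and $\nu(A)=o(1)$ by \eqref{eq:master}.

Put $w=t_*+2\eps'$. Apply Lemma~\ref{le:grow} with $\Gamma=V_{w/4}\cap U$, the further points being the labels in $V_{w/4}$, and $g=w/(2\sqrt2)$. At least $n^{1+\rho-w^2/4-o(1)}=n^{\rho-1/2-O(\eps')}$ labels have an edge of weight at least $w-o(1)$. For large $\beta$, each has larger degree than every label of its class outside $A$. Self-loops add the same amount to all degrees, and cross-class edges are negligible. So in each class the $n^{\rho-1/2-O(\eps')}$ labels of largest degree lie in $A$, and flipping any subset of them causes error $o(1)$. This proves Theorem~\ref{th:degree}.\qed

\end{document}
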